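# Exact marginal posteriors for high-dimensional multivariate binary responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Biodiversity surveys record the presence or absence of thousands of species. For such data the posterior of the multivariate probit model is out of computational reach, and its marginals are approximated from one or two outcomes at a time. We determine the exact marginals that these methods are meant to approximate. The correlation matrix is unstructured and has an inverse-Wishart prior, a class containing the marginally uniform and Huang–Wand priors. The true parameters are drawn from the prior, and the sample size $n$ and number of outcomes $q$ diverge at any relative rate. There are three regimes. If $q/n\to0$, a Bernstein–von Mises theorem holds with the variance obtained by observing the latent Gaussian variables up to scale, so thresholding costs nothing. If $q/n$ has a finite positive limit, the marginal posterior is again Gaussian, with a strictly smaller variance that we identify. If $q/n\to\infty$, it contracts faster than $n^{-1/2}$, and credible intervals lose all coverage under $n^{-1/2}$ perturbations of the truth. In no regime does the pairwise approximation converge to the exact marginal.

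## 1 Introduction

In joint species distribution modeling, one observes which of $q$ species occur at each of $n$ sites, together with $p$ covariates. Typically $p$ is small, while $q$ can exceed $n$ by orders of magnitude. The multivariate probit (MVP) model describes such data through a regression vector for each species and a latent correlation for each pair. Its likelihood involves $q$-dimensional Gaussian orthant probabilities, and the data augmentation sampler of Chib and Greenberg (1998) becomes impractical as $q$ grows.

Since conclusions are usually drawn one parameter at a time, Chakraborty, Ou and Dunson (2021) proposed to approximate only the marginal posteriors. Their method, bigMVP, uses one outcome for each regression vector and two for each correlation. It is related to frequentist two-stage estimation (Joe, 2005; Ting et al., 2022), and was adapted to species discovery by Stolf and Dunson (2024). Chakraborty et al. prove that their approximations are asymptotically Gaussian. Closeness to the exact marginals is examined only numerically, for small $q$. Simulations for item response models also suggest that low-order margins lose little (Forero and Maydeu-Olivares, 2009). To our knowledge, no limit theorem describes the exact marginal when $q$ grows and the correlation matrix is unstructured.

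Neighboring results do not settle the question. Bernstein–von Mises theorems for large covariance matrices use unthresholded data, with dimension small relative to $n$ (Gao and Zhou, 2016; Sarkar et al., 2023). Blessings of dimensionality are known under low-rank structure (Chattopadhyay et al., 2024), whereas here each new outcome brings about $q$ new free parameters. Sáenz and Sur (2026) describe posterior marginals in proportional regimes for regression with one response. In Gaussian copulas, unknown continuous margins cost no more than unknown variances (Klaassen and Wellner, 1997; Hoff et al., 2014), but ranks retain far more of each latent variable than one bit.

In this article we obtain the limiting behavior of the exact marginal at every growth rate of $q$. Under inverse-Wishart priors, for parameters drawn from the prior, the answer for a correlation $\sigma$ is as follows.

| Regime | Exact marginal posterior of $\sigma$ |
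|---|---|
| $q\to\infty$, $q/n\to0$ | Gaussian with variance $(1-\sigma^2)^2/n$, as for the Pearson correlation of the latent errors |
| $q/n\to\kappa\in(0,\infty)$ | Gaussian with variance $V_\kappa/n$, where $0<V_\kappa<(1-\sigma^2)^2$ |
| $q/n\to\infty$ | Concentrated within $o(n^{-1/2})$ of the truth |

Two effects are at work. The other outcomes restore all the information that thresholding removes from a pair. Once $q$ is comparable to $n$, prior independence between coefficients and correlations supplies further information, however diffuse the coefficient prior is. As a result, the limiting bigMVP variance always exceeds the exact one by a factor of at least 1.89, and by a factor of about 200 or more for two weakly correlated species of prevalence 1%.

The main new ingredient is a rigidity lemma: a perturbation of the latent distribution that stays within every finite probit model must be Gaussian to first order. We combine it with the standard correspondence between testable restrictions and the orthogonal complement of a tangent space (see Chen and Santos, 2018). The last step integrates by parts under the posterior and applies Stein's method. That strategy was developed by Rosa (2026), as an infinitesimal form of the argument of Castillo and Rousseau (2015). That prior independence can be strongly informative in high dimensions has been stressed, in causal inference, by Linero (2024). Proofs are in the supplementary materials.

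## 2 Exact and two-stage posteriors

For $i=1,\dots,n$ and $j=1,\dots,q$, the MVP model is

$$
y_{ij}=1(z_{ij}>0),\qquad z_{ij}=x_i^T\beta_j+\epsilon_{ij},\qquad \epsilon_i\overset{iid}{\sim}N(0,\Sigma), \tag{1}
$$

where $\beta_j\in\mathbb R^p$ and $\Sigma=(\sigma_{jk})$ is a positive definite correlation matrix. Write $B=(\beta_j)$ and $\theta=(B,\Sigma)$. Fix $m$, and let $\vartheta$ be a nonzero linear combination of the free parameters of the first $m$ outcomes, such as $\sigma_{12}$ or an entry of $\beta_1$. We denote by $\Pi_n$ the exact marginal posterior of $\vartheta$ given all the data.

Below, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and $\phi_2(\cdot\,;\sigma)$ is the standard bivariate Gaussian density with correlation $\sigma$. Total variation distance $\|\cdot\|_{TV}$ is the largest difference in probability over events.

### 2.1 Two-stage approximation

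For $\vartheta=\sigma_{12}$, bigMVP fits two univariate probit models and then a bivariate one. By Theorem 3.7 of Chakraborty et al. (2021), its second-stage posterior merges in total variation with a Gaussian distribution of variance $R^{-1}/n$, where

$$
R=E_x\Big\{\phi_2(x^T\beta_1,x^T\beta_2;\sigma_{12})^2\sum_{a,b\in\{0,1\}}\frac1{\mathrm{pr}(y_1=a,y_2=b\mid x)}\Big\}. \tag{2}
$$

We write $\Pi_n^*$ for any data-dependent distribution with this property, whatever its center.

### 2.2 Latent representation

We regard the $q$ outcomes as the beginning of an infinite sequence. Let $w_j$ be the $j$th row of the Cholesky factor of $\Sigma$, padded with zeros. It lies on the unit sphere $\mathbb S$ of $\ell^2$, and $\sigma_{jk}=w_j^Tw_k$. For a sequence $\xi$ of independent standard Gaussians, put $\xi(w)=\sum_lw_l\xi_l$. We can then write $\epsilon_{ij}=\xi_i(w_j)$ with independent copies $\xi_i$ of $\xi$. The index $i$ is dropped for a generic observation.

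Let $\mathcal L$ be the Hilbert space of centered square-integrable functions of $(x,\xi)$, and let $\mathbb G_nf=n^{-1/2}\sum_if(x_i,\xi_i)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms.

Perturbing the law of $\xi$ given $x$ to $N(tC^Tx,I+tA)$ gives, at $t=0$, the score

$$
s_{C,A}=\xi(C^Tx)+\tfrac12\sum_{l,l'}A_{ll'}(\xi_l\xi_{l'}-\delta_{ll'}). \tag{3}
$$

Here $C:\ell^2\to\mathbb R^p$ is bounded and $A$ is symmetric and Hilbert–Schmidt. With $M=E(xx^T)$, assumed nonsingular, $\|s_{C,A}\|^2=\operatorname{tr}(MCC^T)+\frac12\operatorname{tr}(A^2)$. These scores form a closed subspace $\mathcal T$ of $\mathcal L$.

After the latent variances are standardized, the perturbed model is again of the form (1). Its parameters move with velocity $\dot\theta(s)$ given by

$$
\dot\beta_j=Cw_j-\tfrac12(w_j^TAw_j)\beta_j,\qquad
\dot\sigma_{jk}=w_j^TAw_k-\tfrac12\sigma_{jk}(w_j^TAw_j+w_k^TAw_k). \tag{4}
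$$

These velocities are the inner products of $s$ with the following elements of $\mathcal T$:

$$
\psi_{\beta_j}=M^{-1}x\epsilon_j-\tfrac12\beta_j(\epsilon_j^2-1),\qquad
\psi_{\sigma_{jk}}=\epsilon_j\epsilon_k-\tfrac12\sigma_{jk}(\epsilon_j^2+\epsilon_k^2). \tag{5}
$$

Let $\psi$ be the linear combination corresponding to $\vartheta$, and put $V_0=\|\psi\|^2>0$. Then $\psi$ is the efficient influence function when each latent variable $z_j$ is observed up to an unknown scale. For a correlation, $V_0=(1-\sigma_{jk}^2)^2$. For $\beta_j$, the corresponding covariance matrix is $M^{-1}+\frac12\beta_j\beta_j^T$.

## 3 Theory

Throughout, $p$ is fixed and $q=q_n\to\infty$. Unless $\theta$ is said to be fixed, probabilities refer to the joint law in which $\theta$ is drawn from the prior and the data from (1). Quantities such as $\vartheta$, $\psi$ and $V_0$ are evaluated at this data-generating $\theta$.

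### 3.1 Assumptions

**Assumption 3.1 (Design).** The $x_i$ are i.i.d., bounded, almost surely nonzero, and independent of the parameters and errors. The matrix $M$ is nonsingular.

**Assumption 3.2 (Prior on correlations).** $\Sigma$ is the correlation matrix of $\Omega\sim\mathrm{IW}(\nu+q-1,I_q)$, where $\nu>0$ is fixed and $\Omega$ is independent of $B$.

**Assumption 3.3 (Prior on coefficients).** The $\beta_j$ are i.i.d. with a positive $C^1$ density $\pi_0$ satisfying
$$\int\big\{|\beta|^2+(1+|\beta|^2)|\nabla\log\pi_0(\beta)|^2\big\}\pi_0(\beta)\,d\beta<\infty .$$

Replacing $I_q$ by any diagonal scale matrix, fixed or random, leaves the law of $\Sigma$ unchanged. Assumption 3.2 therefore covers the prior of Huang and Wand (2013) and, for $\nu=2$, the marginally uniform prior of Barnard et al. (2000). Of the joint priors listed in Remark 2.2 of Chakraborty et al. (2021), only the LKJ prior is excluded; see Proposition 4.4. The laws of $\Omega$ are consistent as $q$ varies (Dawid, 1981), so they define an infinite array. Assumption 3.3 holds for all nondegenerate Gaussian priors.

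### 3.2 Information analysis

We first describe a typical draw from the prior.

**Lemma 3.4.** *Under Assumptions 3.2 and 3.3, almost surely $q^{-1}\sum_{j\le q}\delta_{(w_j,\beta_j)}$ converges weakly to $\Gamma\otimes\pi_0$. Here $\Gamma$ is a nonatomic probability measure, determined by $\Sigma$, whose support is all of $\mathbb S$. In particular, $\{(w_j,\beta_j)\}$ is dense in $\mathbb S\times\mathbb R^p$.*

For fixed $\theta$, call $s\in\mathcal L$ *tangent* if there is an array $\dot\theta=(\dot\beta_j,\dot\sigma_{jk})$ such that

$$
E(sg)=(\nabla_\theta E_\theta g)^T\dot\theta\quad\text{for every $k$ and every bounded }g(x,y_1,\dots,y_k). \tag{6}
$$

Thus no finite set of outcomes can distinguish the perturbation $s$, to first order, from a change of MVP parameters. No regularity is imposed on $\dot\theta$.

**Lemma 3.5 (Rigidity).** *Let Assumption 3.1 hold, and fix $\theta$ such that $\{(w_j,\beta_j)\}$ is dense in $\mathbb S\times\mathbb R^p$. Then $s$ is tangent if and only if $s\in\mathcal T$, in which case $\dot\theta$ is given by (4).*

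Let $\mathrm{CR}_q$ be the Cramér–Rao bound for $\vartheta$ from one observation of the $q$-variate model, with all $pq+q(q-1)/2$ parameters unknown.

**Theorem 3.6.** *Under the conditions of Lemma 3.5, $\mathrm{CR}_q$ decreases to $V_0$ as $q\to\infty$.*

Theorem 3.6 involves no prior. It says that thresholding loses no information in the limit, even though nothing about the added parameters is assumed known. Some condition on $\theta$ is necessary, since the other outcomes are of no help at $\Sigma=I$.

### 3.3 Posterior analysis

A perturbation in $\mathcal T$ moves every $\beta_j$, so all $q$ factors of the coefficient prior respond to it. Put $\ell=(\ell_1,\dots,\ell_p)^T=\nabla\log\pi_0$ and $\ell_0(\beta)=-\frac12\{p+\beta^T\ell(\beta)\}$. The response of one factor is described by the bounded operator $D:\mathcal T\to L^2(\Gamma\otimes\pi_0)$,

$$
Ds_{C,A}(w,\beta)=\ell(\beta)^TCw+\ell_0(\beta)\,w^TAw. \tag{7}
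$$

With $D^*$ its adjoint, define for $0\le\kappa<\infty$

$$
s_\kappa=(I+\kappa D^*D)^{-1}\psi,\qquad V_\kappa=\langle\psi,s_\kappa\rangle .
$$

Finally, set
$$S_n(s)=\mathbb G_ns+n^{-1/2}\sum_{j=m+1}^qDs(w_j,\beta_j).$$

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold, with $q\to\infty$ and $q/n\to\kappa\in[0,\infty)$. Let $T_n$ be the posterior median of $\vartheta$. Then*

$$
E\,\big\|\Pi_n-N(T_n,V_\kappa/n)\big\|_{TV}\to0,\qquad \sqrt n\,(T_n-\vartheta)=S_n(s_\kappa)+o_P(1). \tag{8}
$$

*Almost surely, $V_\kappa$ is positive and strictly decreasing in $\kappa$, and tends to $0$ as $\kappa\to\infty$.*

The model may have of order $n^2$ free parameters. When $\kappa=0$, the second statement becomes $\sqrt n(T_n-\vartheta)=\mathbb G_n\psi+o_P(1)$. For $\vartheta=\sigma_{12}$, the posterior median then reproduces the sample correlation of the unobserved $(\epsilon_{i1},\epsilon_{i2})$ up to $o_P(n^{-1/2})$.

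**Remark 3.1.** In general $V_\kappa=\max_{s\in\mathcal T}\{2\langle\psi,s\rangle-\|s\|^2-\kappa\|Ds\|^2\}$. For $\pi_0=N(0,\Lambda)$ and $\vartheta=\sigma_{12}$, with $\dot\sigma_{12}$ as in (4), this reduces to

$$
V_\kappa=\max_A\Big\{2\dot\sigma_{12}-\frac12\operatorname{tr}(A^2)-\frac{\kappa p}2\int(w^TAw)^2\,\Gamma(dw)\Big\}.
$$

The last term comes from the coefficient prior but does not involve $\Lambda$. Increasing the prior variance does not weaken it.

**Theorem 3.8.** *Let Assumptions 3.1–3.3 hold, with $q/n\to\infty$. Then for every $\delta>0$,*

$$
E\,\Pi_n\{u:|u-\vartheta|>\delta/\sqrt n\}\to0 .
$$

*The same holds for any hierarchical prior in which $\pi_0$ is random, $(\pi_0,B)$ is independent of $\Omega$, and Assumption 3.3 holds conditionally on $\pi_0$.*

The mechanism is as follows. Sampling error in the $\xi_i$ shifts and rescales the apparent coefficients of strongly correlated species in the same way. The prior asserts that coefficients are unrelated to correlations, so the posterior attributes any such pattern to sampling error and removes it. The pattern has size $n^{-1/2}$ and can be measured with error $q^{-1/2}$.

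## 4 Comparison with bigMVP

Assumptions 3.1–3.3 are in force in the three corollaries.

**Corollary 4.1.** *Let $\vartheta=\sigma_{12}$. For every finite $\kappa$,*

$$
\frac{R^{-1}}{V_\kappa}\ \ge\ \frac{\pi^2}{4(1+|\sigma_{12}|)(1-\sigma_{12}^2)^{1/2}}\ \ge\ \frac{\pi^2}{3\sqrt3}>1.89 .
$$

*Whenever $q\to\infty$, $\|\Pi_n-\Pi_n^*\|_{TV}>0.15$ with probability tending to one. If $q/n\to\infty$, this distance tends to one in probability.*

The gap is much larger for rare outcomes. With an intercept only, two prevalences of 1% and $\sigma_{12}$ near zero, (2) gives $R^{-1}/V_0\approx194$. Pairwise intervals are then about 14 times as long as exact ones, already at $\kappa=0$.

The gains from the likelihood and from the prior have different frequentist meanings. Write $\psi/\|\psi\|=s_{C,A}$, and let $\theta^{(n)}$ be the parameter obtained from the perturbation of Section 2.2 with $t=n^{-1/2}$. It changes each correlation and coefficient by $O(n^{-1/2})$.

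**Corollary 4.2.** *Consider the equal-tailed $1-\alpha$ credible interval from $\Pi_n$. If $q/n\to0$, its coverage tends to $1-\alpha$ both at $\theta$ and at $\theta^{(n)}$. If $q/n\to\infty$, its coverage at $\theta^{(n)}$ tends to zero. The limits hold in prior probability.*

Thus when $q\gg n$ the exact posterior may not be a desirable target. The gain from the likelihood can be kept on its own by using only a few outcomes.

**Corollary 4.3.** *Let $k_n\to\infty$ arbitrarily slowly, with $k_n\le q$ and $k_n/n\to0$. The posterior of $\vartheta$ given only the first $k_n$ outcomes merges in expected total variation with $N(\vartheta+n^{-1/2}\mathbb G_n\psi,\,V_0/n)$. If $q/n\to0$, it also merges with $\Pi_n$.*

Marginals can therefore still be computed separately and in parallel, provided pairs are replaced by slowly growing blocks.

The LKJ prior (Lewandowski et al., 2009) behaves in the opposite way when $q\gg n$: the exact marginal learns nothing.

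**Proposition 4.4.** *Let $\Sigma\sim\mathrm{LKJ}(\nu)$ be independent of $B$ and the covariates, with $2\nu$ a fixed positive integer. If $q/n\to\infty$, the expected total variation distance between the prior and posterior of $\sigma_{12}$ tends to zero.*

## 5 Discussion

Under inverse-Wishart priors, the exact marginal posterior differs from its pairwise approximation at first order as soon as $q$ diverges. This does not conflict with the frequentist theory of bigMVP. It shows that the method should be judged as a procedure in its own right, and that it can leave substantial information unused, particularly for rare outcomes.

Our results have two main limitations. First, the posterior theorems hold for parameters typical of the prior. These are strongly dependent, in that each latent variable can be predicted arbitrarily well from sufficiently many others. Second, the proofs give no rates, so they do not say how many outcomes are needed before the limits become accurate. The rate in Theorem 3.6, the exact contraction rate in Theorem 3.8, and the LKJ posterior when $q=O(n)$ remain open.

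## SUPPLEMENTARY MATERIAL

The supplement, which follows the references, proves all results of Sections 3 and 4.

---

# Supplementary materials

## S.1 Proofs of results in the main document

We write $d_j=\Omega_{jj}^{1/2}$, and $\mathcal A$ for the $\sigma$-field generated by the infinite array $\Sigma$ and $\beta_1,\dots,\beta_m$. Lemmas S1–S4 are stated and proved in Section S.2.

### S.1.1 Proof of Lemma 3.4

We use the Dovbysh–Sudakov theorem (see Panchenko, 2010). It states that an infinite random correlation matrix whose law is invariant under finite permutations can be represented as $\sigma_{jk}=\tilde w_j^T\tilde w_k$ for $j\ne k$. The $\tilde w_j$ are conditionally i.i.d. from a random measure $\tilde\Gamma$ on the unit ball of $\ell^2$.

In this representation $\epsilon_1$ has an independent noise component of variance $1-|\tilde w_1|^2$. Hence

$$
1-|\tilde w_1|^2\le\operatorname{var}(\epsilon_1\mid\epsilon_2,\dots,\epsilon_q,\Sigma)=\frac1{\Omega_{11}(\Omega_{1:q}^{-1})_{11}} .
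$$

Since $(\Omega_{1:q}^{-1})_{11}\sim\chi^2_{\nu+q-1}$, the right side tends to zero in probability. So all $\tilde w_j$ are unit vectors almost surely, and $\tilde w_j\mapsto w_j$ extends to an isometry of their closed span onto $\ell^2$.

Let $\Gamma$ be the image of $\tilde\Gamma$. The pairs $(\tilde w_j,\beta_j)$ are conditionally i.i.d., which gives the weak convergence. An atom of $\tilde\Gamma$ would force $\sigma_{jk}=1$ for some $j\ne k$, so there is none.

It remains to identify the support. Almost surely $w_1\in\operatorname{supp}\Gamma$, so

$$
\liminf_q q^{-1}\#\{j\le q:\sigma_{1j}\ge1-\delta\}>0\quad\text{for all }\delta>0. \tag{S.1}
$$

Let $c\in\mathbb R^k$ be a unit vector and $O$ an orthogonal matrix with first row $c^T$. The law of $\Omega$ is unchanged by conjugation with $O\oplus I$. Applying (S.1) to the conjugated array shows that the normalization of $\sum_{l\le k}c_ld_lw_l$ belongs to $\operatorname{supp}\Gamma$ almost surely. As $k$ varies and $c$ ranges over countable dense sets, these vectors are dense in $\mathbb S$. ∎

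### S.1.2 Proof of Lemma 3.5

Let $s\in\mathcal T$. Its conditional expectation given $(x,\xi_1,\dots,\xi_k)$ is obtained by truncating $C$ and $A$. This is the score of a finite-dimensional Gaussian perturbation, so (6) holds with velocity (4).

Conversely, let $s$ be tangent. Write $s_x=s(x,\cdot)$, $\mu_j=x^T\beta_j$ and $\dot\mu_j=x^T\dot\beta_j$. Taking product functions in (6) shows that, for almost every $x$,

$$
E(s_xg\mid x)=\text{the derivative of }E_{\mu,\Sigma}\,g\text{ in the direction }(\dot\mu,\dot\sigma) \tag{S.2}
$$

for all functions $g$ of finitely many $y_j$. Fix such an $x\ne0$ with $s_x$ square integrable. In Steps 1 and 2, expectations are conditional on $x$.

The choices $g=1$, $y_j$ and $y_jy_k$ give $Es_x=0$ and

$$
\phi(\mu_j)\dot\mu_j=E(s_xy_j),\qquad
\phi_2(\mu_j,\mu_k;\sigma_{jk})\dot\sigma_{jk}=E(s_xy_jy_k)-\sum_{l\in\{j,k\}}\dot\mu_l\,\partial_{\mu_l}E(y_jy_k). \tag{S.3}
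$$

Thus $s_x$ determines the velocities. They are bounded as long as the means stay bounded and the correlations stay away from $\pm1$.

**Step 1: orthonormal directions.** Let $r\ge3$, let $e_1,\dots,e_r$ be orthonormal in $\ell^2$, and let $t\in\mathbb R^r$. By density there is a sequence of tuples of distinct indices $(j_1,\dots,j_r)$ along which $(w_{j_l},\mu_{j_l})\to(e_l,t_l)$ for each $l$. Apply (S.2) to $g=\prod_l\{y_{j_l}-\Phi(t_l)\}$.

The expectation of $g$ is a smooth function of $r$ means and an $r\times r$ correlation matrix. Its gradient vanishes at $(t,I)$, because varying one mean or one correlation leaves at least one factor centered and independent of the others. The velocities are bounded by (S.3), so the right side of (S.2) tends to zero. The indicators converge in $L^2$, and therefore

$$
E\Big[s_x\prod_{l=1}^r\big\{1(\xi(e_l)>-t_l)-\Phi(t_l)\big\}\Big]=0 .
$$

For real $u$, the function $t\mapsto1(u>-t)-\Phi(t)$ has integral $u$ and $L^1$ norm at most $|u|+1$. Integrating over $t\in\mathbb R^r$ and using Fubini's theorem gives

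$$
E\{s_x\,\xi(e_1)\cdots\xi(e_r)\}=0. \tag{S.4}
$$

**Step 2: all directions.** Let $K_r\in(\ell^2)^{\otimes r}$ be the symmetric kernel of the degree $r$ term in the Wiener chaos expansion of $s_x$ (Janson, 1997). By (S.4), $K_r$ is orthogonal to $e_1\otimes\dots\otimes e_r$ for every orthonormal tuple.

Take finitely supported vectors $u_1,\dots,u_r$, scaled so that their Gram matrix $G$ satisfies $G\preceq I$. Form $u_l^{(N)}$ by adding to $u_l$ the $l$th row of $(I-G)^{1/2}$, placed in coordinates $N+1,\dots,N+r$. For large $N$ these vectors are orthonormal, and their tensor product converges weakly to $u_1\otimes\dots\otimes u_r$. Hence $K_r$ is orthogonal to all such products, and $K_r=0$.

Only degrees one and two remain. So $s_x$ has the form (3), with some $c_x\in\ell^2$ in place of $C^Tx$ and some Hilbert–Schmidt $A_x$ in place of $A$.

**Step 3: dependence on $x$.** Since $s_x$ determines the velocities, the second formula in (4) holds with $A_x$, and

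$$
x^T\dot\beta_j=c_x^Tw_j-\tfrac12(w_j^TA_xw_j)\,x^T\beta_j. \tag{S.5}
$$

The velocity $\dot\sigma_{jk}$ does not depend on $x$. By density, $w^T(A_x-A_{x'})w'=0$ for all orthogonal $w,w'\in\mathbb S$. So $A_x-A_{x'}$ is a multiple of the identity. Being Hilbert–Schmidt, it is zero.

By (S.5), $c_x^Tw_j$ is then a linear function of $x$ for each $j$. Define $C$ by requiring $c_x=C^Tx$ at $p$ linearly independent admissible values of $x$. The equality extends to all admissible $x$, and $s\in\mathcal T$. ∎

### S.1.3 Proof of Theorem 3.6

We first introduce pairwise moment estimators, which are also used later. They depend on the law of $x$, which is harmless because they appear only in proofs.

Define $\hat\beta_j$ and $\hat\sigma_{jk}$ by equating the sample means of $xy_j$ and $y_jy_k$ to their expectations. Let $\zeta$ be a finite list of coefficient vectors and of some correlations among the corresponding outcomes. Let $t$ be the associated vector of moment functions, and $\mathsf m(\zeta)=Et$.

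The map $\mathsf m$ is block triangular. The block $\beta\mapsto E\{x\Phi(x^T\beta)\}$ has a symmetric positive definite Jacobian, and $\partial E(y_jy_k)/\partial\sigma_{jk}=E\phi_2>0$. Thus $\mathsf m$ is a smooth diffeomorphism from a product of copies of $\mathbb R^p$ and $(-1,1)$ onto an open set. The estimators exist with probability tending to one, and are asymptotically linear with bounded influence functions $(\nabla\mathsf m)^{-1}(t-\mathsf m)$. Write $\varphi_\theta$ for the array of these influence functions, and $\varphi$ for that of $\hat\vartheta$.

For each monomial $g$ in the coordinates of $x$ and finitely many $y_j$, put

$$
\rho_g=g-E_\theta g-(\nabla_\theta E_\theta g)^T\varphi_\theta .
$$

If $s\in\mathcal T$, then (6) applied to $t$ gives $\langle s,\varphi_\theta\rangle=\dot\theta(s)$, and so $s\perp\rho_g$. Conversely, if $s\in\mathcal L$ is orthogonal to every $\rho_g$, then (6) holds for monomials with $\dot\theta=\langle s,\varphi_\theta\rangle$. For each $k$, both sides of (6) are $L^2$-continuous in $g$, and polynomials are dense because $x$ is bounded. So $s$ is tangent. By Lemma 3.5,

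$$
\overline{\operatorname{span}}\{\rho_g\}=\mathcal T^\perp,\qquad \varphi-\psi\in\mathcal T^\perp. \tag{S.6}
$$

Now $\mathrm{CR}_q$ is the minimum of $\|f\|^2$ over centered functions $f(x,y_1,\dots,y_q)$ with $\nabla_\theta E_\theta f=\nabla_\theta\vartheta$, where $f$ is held fixed in the differentiation. These feasible sets increase with $q$. By (6), every feasible $f$ has projection $\psi$ on $\mathcal T$, so $\mathrm{CR}_q\ge V_0$.

The function $\varphi$ is feasible, and $\nabla_\theta E_\theta\rho_g=0$. Hence $\varphi$ minus any finite combination of the $\rho_g$ is feasible for large $q$. By (S.6), such functions approximate $\psi$. ∎

### S.1.4 Observable sequences

Call a sequence of random variables $Z_n$ *observable* if $Z_n-\hat Z_n\to0$ in probability for some statistics $\hat Z_n$. Equivalently, $\inf_{\hat Z}E\min(1,|Z_n-\hat Z|)\to0$, with the infimum over functions of the data. We use four facts.

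**(a)** Sums of observable sequences are observable. So is $Z_n$ if, for each $\varepsilon>0$, some observable $Z_n'$ satisfies $\limsup E\min(1,|Z_n-Z'_n|)\le\varepsilon$. Both claims follow from the definition.

**(b)** Every measurable real function of $\theta$ is observable. Indeed, it is a limit in probability of continuous functions of finitely many parameters, and these are consistently estimated because $n,q\to\infty$. Consequently its product with a tight observable sequence is observable.

**(c)** Let $f,f_1,f_2,\dots$ be $\theta$-measurable elements of $\mathcal L$, with $f$ almost surely in the closed span of the $f_r$. If each $\mathbb G_nf_r$ is observable, so is $\mathbb G_nf$. To see this, let $f^{(N)}$ be the projection of $f$ on the span of $f_1,\dots,f_N$. Its coefficients can be chosen measurably, so $\mathbb G_nf^{(N)}$ is observable by (b). Also
$$E[\{\mathbb G_n(f-f^{(N)})\}^2\mid\theta]=\|f-f^{(N)}\|^2\to0,$$
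and (a) applies.

**(d)** The sequence $\mathbb G_nf$ is observable for every $\theta$-measurable $f\in\mathcal T^\perp$, and so is $\sqrt n\,\vartheta+\mathbb G_n\psi$. Indeed, for each fixed $\theta$ the delta method gives

$$
\sqrt n\Big\{n^{-1}\sum_ig(x_i,y_i)-E_{\hat\theta}\,g\Big\}=\mathbb G_n\rho_g+o_P(1),\qquad
\sqrt n\,\hat\vartheta=\sqrt n\,\vartheta+\mathbb G_n\varphi+o_P(1).
$$

By dominated convergence these expansions also hold under the joint law. Now apply Lemma 3.4, (S.6) and (c).

Facts (a)–(d) remain valid under the hierarchical priors of Theorem 3.8, since Lemma 3.4 holds conditionally on $\pi_0$.

### S.1.5 Proof of Theorem 3.7

The operator $D$ is bounded and injective by Lemma S1, and $\psi\ne0$. The claims about $V_\kappa$ follow from the spectral theorem. Note that $s_\kappa$ is $\mathcal A$-measurable, and $E\|s_\kappa\|^2\le E\|\psi\|^2<\infty$.

**Step 1: construction of the center.** Consider finite sums $G=\sum_ra_r\otimes h_r$, where the $a_r$ are bounded continuous functions on $\mathbb S$, the $h_r\in L^2(\pi_0)$ are centered, and all are $\mathcal A$-measurable. Put

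$$
L_n(G)=n^{-1/2}\sum_{j=m+1}^qG(w_j,\beta_j),\qquad W_n(G)=L_n(G)-\kappa\,\mathbb G_nD^*G .
$$

Given $\mathcal A$, the terms of $L_n(G)$ are independent and centered. Lemma 3.4 gives $E\{L_n(G)^2\mid\mathcal A\}\to\kappa\|G\|^2$. Hence, for a constant $c$,

$$
\limsup_nE\{W_n(G)^2\mid\mathcal A\}\le c\,\|G\|^2. \tag{S.7}
$$

Take test functions $a,h$ as in Lemma S2, with $\pi_0(h)=0$. That lemma gives

$$
qn^{-1/2}\hat H_n(a,h)=L_n(a\otimes h)+\kappa\,\mathbb G_nf_{a,h}+o_P(1),\qquad f_{a,h}+D^*(a\otimes h)\in\mathcal T^\perp .
$$

The left side of the expansion is a statistic. By (d), $W_n(a\otimes h)$ is observable.

By (7), $Ds_\kappa$ is a sum of $p+1$ products of the type allowed for $G$. Given $\varepsilon>0$, approximate their factors by test functions $a$ and centered test functions $h$, chosen $\mathcal A$-measurably from countable dense families, so that the total $L^2$ error is at most $\varepsilon$. By (a), (b) and (S.7), $W_n(Ds_\kappa)$ is observable.

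Since $\psi=s_\kappa+\kappa D^*Ds_\kappa$, we have

$$
\sqrt n\,\vartheta+S_n(s_\kappa)=(\sqrt n\,\vartheta+\mathbb G_n\psi)+W_n(Ds_\kappa),
$$

which is observable. Thus there are statistics $\tilde T_n$ such that $U_n=\sqrt n(\vartheta-\tilde T_n)$ satisfies

$$
U_n+S_n(s_\kappa)=o_P(1). \tag{S.8}
$$

**Step 2: Gaussian shape.** By (b), there are positive statistics $\hat V_n\to V_\kappa$ in probability. Let $\tau_n$ be the total variation distance between the posterior of $U_n$ and $N(0,\hat V_n)$. It is attained on the data-dependent set $J_n$ where the posterior density is the larger of the two.

For a Borel set $J$ and $v>0$, the Stein equation

$$
vF'(u)-uF(u)=1_J(u)-N(0,v)(J)
$$

has a Lipschitz solution with $|F|\le\{\pi/(2v)\}^{1/2}$ and $|F'|\le2/v$ (Chen et al., 2011, Lemma 2.4). Let $F_n$ be $\min(1,\hat V_n)$ times this solution for $(J_n,\hat V_n)$. Then $|F_n|\le2$, $|F_n'|\le2$ and $|uF_n(u)|\le3$. Conditioning on the data gives

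$$
\begin{aligned}
E\{\min(1,\hat V_n)\tau_n\}={}&E\{\hat V_nF_n'(U_n)-U_nF_n(U_n)\}\\
={}&E\{V_\kappa F_n'(U_n)+S_n(s_\kappa)F_n(U_n)\}+E\{(\hat V_n-V_\kappa)F_n'(U_n)\}\\
&-E[\{U_n+S_n(s_\kappa)\}F_n(U_n)].
\end{aligned}
$$

The first term tends to zero by Lemma S3. The integrands of the other two tend to zero in probability, the last by (S.8). They are bounded by $2+2V_\kappa$ and $3+2|S_n(s_\kappa)|$, which are uniformly integrable because $EV_\kappa<\infty$ and $S_n(s_\kappa)$ is bounded in $L^2$.

As $V_\kappa>0$, we conclude that $\tau_n\to0$ in probability. The posterior median therefore satisfies $\sqrt n(T_n-\tilde T_n)=o_P(1)$. Replacing $(\tilde T_n,\hat V_n)$ by $(T_n,V_\kappa)$ proves (8). ∎

### S.1.6 Proof of Theorem 3.8

We treat the hierarchical case. Here $\pi_0$ is $\theta$-measurable, being the limit of the empirical distribution of the $\beta_j$.

Take test functions $a,a'$ with the same $k$, and $h,h'$, as in Lemma S2. Put $\bar a=q^{-1}\sum_{j=k+1}^qa(w_j)$. Conditioning on $(\Sigma,\pi_0)$ shows that $H_n(a,h)=\bar a\,\pi_0(h)+O_P(q^{-1/2})$. Because $q/n\to\infty$, Lemma S2 gives

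$$
\hat H_n(a,h)=\bar a\,\pi_0(h)+n^{-1/2}\mathbb G_nf_{a,h}+o_P(n^{-1/2}).
$$

The leading terms cancel in a determinant:

$$
\sqrt n\,\{\hat H_n(a,h)\hat H_n(a',h')-\hat H_n(a,h')\hat H_n(a',h)\}=\mathbb G_nf+o_P(1),
$$

where

$$
f=\Gamma(a')\{\pi_0(h')f_{a,h}-\pi_0(h)f_{a,h'}\}+\Gamma(a)\{\pi_0(h)f_{a',h'}-\pi_0(h')f_{a',h}\}.
$$

So $\mathbb G_nf$ is observable. We show that these $f$, for test functions in countable dense families, span a dense subspace of $\mathcal L$ together with the $\rho_g$.

Let $s$ be orthogonal to all of them. By (S.6), $s\in\mathcal T$. When (S.9) is substituted into $\langle f,s\rangle=0$, the terms involving $\lambda$ cancel. What remains says that

$$
Ds(w,\beta)+Ds(w',\beta')-Ds(w,\beta')-Ds(w',\beta)
$$

is orthogonal to every $a(w)h(\beta)a'(w')h'(\beta')$ in $L^2\{(\Gamma\otimes\pi_0)^{\otimes2}\}$. It therefore vanishes almost everywhere. Integrating over $\beta'$ gives $Ds(w,\beta)=Ds(w',\beta)$, and so $s=0$ by Lemma S1.

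By (c), $\mathbb G_n\psi$ is observable, and by (d) so is $\sqrt n\,\vartheta$. Thus some statistics satisfy $\sqrt n(\tilde T_n-\vartheta)=o_P(1)$. A posterior draw $\vartheta'$ has the same joint law with the data as $\vartheta$, so $\sqrt n(\tilde T_n-\vartheta')=o_P(1)$ as well. Hence $\sqrt n(\vartheta'-\vartheta)=o_P(1)$, which is the assertion. ∎

### S.1.7 Proofs for Section 4

**Corollary 4.1.** The variance bound follows from $V_\kappa\le V_0$, Lemma S4, and $(1+u)(1-u^2)^{1/2}\le3\sqrt3/4$ on $[0,1]$.

For the distance, pass to subsequences along which $q/n\to\kappa\in[0,\infty]$. If $\kappa<\infty$, the interval $T_n\pm1.16(V_\kappa/n)^{1/2}$ has limiting $\Pi_n$-probability $2\Phi(1.16)-1>0.753$. Its $\Pi_n^*$-probability is asymptotically at most $2\Phi(1.16/\sqrt{1.89})-1<0.602$. If $\kappa=\infty$, use the interval $\vartheta\pm\delta/\sqrt n$ and let $\delta\to0$. ∎

**Corollary 4.2.** Every subsequence has a further subsequence along which the conclusions of the relevant theorem hold conditionally on $\theta$, for almost every $\theta$. Fix such a $\theta$.

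The perturbation changes only the law of the first $m$ coordinates of each $\xi_i$. It is therefore contiguous, with log likelihood ratio $\mathbb G_n\psi/\|\psi\|-\frac12+o_P(1)$. Moreover $\sqrt n\{\vartheta(\theta^{(n)})-\vartheta\}\to\|\psi\|$.

If $q/n\to0$, the interval has endpoints
$$\vartheta+n^{-1/2}\{\mathbb G_n\psi\pm\|\psi\|\Phi^{-1}(1-\alpha/2)+o_P(1)\}.$$
The limit law of $\mathbb G_n\psi$ is $N(0,V_0)$ at $\theta$ and, by Le Cam's third lemma, $N(\|\psi\|,V_0)$ at $\theta^{(n)}$. Both coverages tend to $1-\alpha$.

If $q/n\to\infty$, both endpoints are $\vartheta+o_P(n^{-1/2})$. By contiguity this remains true at $\theta^{(n)}$, so the interval misses $\vartheta(\theta^{(n)})$ with probability tending to one. ∎

**Corollary 4.3.** The prior is consistent in $q$, so Theorem 3.7 applies with $k_n$ outcomes and $\kappa=0$. Its Gaussian approximation is the same, up to a shift of $o_P(n^{-1/2})$, for every sequence of dimensions with $\kappa=0$. ∎

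**Proposition 4.4.** Put $N=q+2\nu-1$. The LKJ density is proportional to $|\Sigma|^{(N-q-1)/2}$, the density of the correlation matrix of a Wishart$(N,I)$ matrix. So we may write $\sigma_{jk}=u_j^Tu_k$ and $\epsilon_{ij}=u_j^Tg_i$, with $u_j$ uniform on the unit sphere of $\mathbb R^N$ and $g_i\sim N(0,I_N)$, all independent.

Let $P$ project onto the span of $g_1,\dots,g_n$. The data are determined by the covariates, $B$, the $g_i$ and the $Pu_j$. Given all of these,

$$
\sigma_{12}=u_1^TPu_2+\{(1-|Pu_1|^2)(1-|Pu_2|^2)\}^{1/2}\,\omega ,
$$

where $\omega$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{N-n}$.

Now $E|Pu_1|^2=N\,E(u_1^TPu_2)^2=n/N\to0$. Also $\sqrt N\omega\to N(0,1)$ in total variation by Scheffé's lemma. Thus the conditional law of $\sqrt N\sigma_{12}$ tends to $N(0,1)$ in expected total variation. By convexity, so do its posterior and its prior. ∎

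## S.2 Auxiliary results

**Lemma S1.** *The functions $\ell_0,\dots,\ell_p$ are centered in $L^2(\pi_0)$, and $\sup_{w\in\mathbb S}\int Ds(w,\beta)^2\pi_0(\beta)\,d\beta\le c\|s\|^2$, where $c$ depends only on $\pi_0$ and $M$. If $Ds(w,\cdot)$ is the same for $\Gamma$-almost all $w$, then $s=0$.*

*Proof.* The bound follows from Assumption 3.3 and the formula for $\|s_{C,A}\|^2$. For $b\in\mathbb R^p$ and $b_0\in\mathbb R$,
$$(b^T\ell+b_0\ell_0)\pi_0=\operatorname{div}\{(b-b_0\beta/2)\pi_0\}.$$
The vector field and its divergence are both integrable, so the divergence has integral zero.

If this divergence vanishes identically, $\pi_0$ is invariant under the flow of $b-b_0\beta/2$. Unless $(b,b_0)=0$, that flow is a group of translations or dilations, which preserves no probability density. Hence $\ell_0,\dots,\ell_p$ are linearly independent.

The last hypothesis thus makes $Cw$ and $w^TAw$ constant $\Gamma$-almost everywhere. By continuity and Lemma 3.4 they are constant on $\mathbb S$. Both tend to zero along an orthonormal sequence, so $C=0$ and $A=0$. ∎

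For the next lemma, the *test functions* are $a\in C_c^\infty\{(-1,1)^k\}$, for any $k\ge m$, and $h\in C_c^\infty(\mathbb R^p)$. We write $a(w)=a(w^Tw_1,\dots,w^Tw_k)$. The maps $w\mapsto w^Tw_l$ generate the Borel sets of $\mathbb S$, and $\Gamma$ is nonatomic. Hence fixed countable families of such $a$, uniformly dense for each $k$, have a union that is dense in $L^2(\Gamma)$. Likewise the functions $h$ are dense in $L^2(\pi_0)$, and the centered ones are dense among centered functions.

Put

$$
H_n(a,h)=\frac1q\sum_{j=k+1}^qa(w_j)h(\beta_j),\qquad
\hat H_n(a,h)=\frac1q\sum_{j=k+1}^qa(\hat\sigma_{1j},\dots,\hat\sigma_{kj})h(\hat\beta_j),
$$

where a term is zero if its moment estimators do not exist.

**Lemma S2.** *Let $q\to\infty$ at any rate, with $\pi_0$ fixed or random as in Theorem 3.8. There is a $\theta$-measurable $f_{a,h}\in\mathcal L$ such that*
$$\sqrt n\{\hat H_n(a,h)-H_n(a,h)\}=\mathbb G_nf_{a,h}+o_P(1).$$
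*For $s\in\mathcal T$,*

$$
\langle f_{a,h},s\rangle=\pi_0(h)\lambda(a,s)-\langle a\otimes h,Ds\rangle, \tag{S.9}
$$

*where $\lambda(a,s)$ does not depend on $h$.*

*Proof.* It suffices to argue for a fixed $\theta$ satisfying Lemma 3.4. Use the notation of Section S.1.3 for the list
$$\zeta_j=(\beta_1,\dots,\beta_k,\beta_j,\sigma_{1j},\dots,\sigma_{kj}),$$
with moment functions $t_j$ and sample mean $\bar t_j$. The map $\mathsf m$ is the same for every $j>k$.

Multiply $a\,h$ by a smooth compactly supported function of the first $k$ coefficient vectors that equals one near their true values. With probability tending to one this leaves $\hat H_n$ unchanged. Compose the product with $\mathsf m^{-1}$ and extend it by zero, obtaining a function $\Upsilon\in C_c^\infty$. The $j$th term of $\hat H_n-H_n$ becomes $\Upsilon(\bar t_j)-\Upsilon(Et_j)$.

The $t_j$ are uniformly bounded. The second-order Taylor remainder therefore has expected absolute value $O(1/n)$, uniformly in $j$. It follows that

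$$
\sqrt n(\hat H_n-H_n)=\mathbb G_n\Big\{\frac1q\sum_{j=k+1}^q\Xi(w_j,\beta_j)\Big\}+o_P(1),\qquad
\Xi(w,\beta)=\nabla\Upsilon(Et)^T(t-Et).
$$

Here $t=t(w,\beta)$ is formed from $x,y_1,\dots,y_k$ and the outcome $1\{x^T\beta+\xi(w)>0\}$.

The map $\Xi:\mathbb S\times\mathbb R^p\to\mathcal L$ is bounded and continuous. By Lemma 3.4, Skorokhod's representation and dominated convergence, the average in braces converges in $\mathcal L$ to $f_{a,h}=\int\Xi\,d(\Gamma\otimes\pi_0)$. This limit does not depend on the cutoff. The expansion follows.

By (6), $\langle\Xi(w_j,\beta_j),s\rangle$ is the derivative of $a\,h$ along the velocity (4). It equals

$$
h(\beta_j)\,\dot a(w_j)+a(w_j)\nabla h(\beta_j)^T\{Cw_j-\tfrac12(w_j^TAw_j)\beta_j\},
$$

where $\dot a(w_j)=\sum_{l\le k}\partial_la(w_j)\,\dot\sigma_{lj}$ is a bounded continuous function of $w_j$. Average over $j$, pass to the limit, and integrate the second term by parts in $\beta$. This gives (S.9) with $\lambda(a,s)=\Gamma(\dot a)$. ∎

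**Lemma S3.** *Assume the conditions of Theorem 3.7. Let $\tilde T_n$ be any statistic and $U_n=\sqrt n(\vartheta-\tilde T_n)$. Let $F_n$ be a data-dependent Lipschitz function with $|F_n|\le2$ and $|F_n'|\le2$. For $\mathcal A$-measurable $s\in\mathcal T$ with $E\|s\|^2<\infty$, put*

$$
\Delta_n(s)=\langle\psi,s\rangle F_n'(U_n)+S_n(s)F_n(U_n).
$$

*Then $E\Delta_n(s)\to0$.*

*Proof.* Since $q=O(n)$, Lemma S1 gives, for constants $c$ and $c'$,

$$
E\{S_n(s)^2\mid\mathcal A\}\le c\|s\|^2,\qquad E\{\Delta_n(s)^2\mid\mathcal A\}\le c'(1+\|\psi\|^2)\|s\|^2. \tag{S.10}
$$

**Step 1: a fixed direction.** Let $s=s_{C,A}$ be nonrandom and supported on the coordinates $K=\{1,\dots,k\}$, with $k\ge m$. Put $\tilde\beta_j=d_j\beta_j$, $\tilde z_{ij}=d_jz_{ij}$, $\tilde B_K=(\tilde\beta_j)_{j\le k}$ and $\eta=(\tilde B_K,\Omega_{KK})$.

For $k<j\le q$, let $b_j=\Omega_{KK}^{-1}\Omega_{Kj}$ and $\alpha_j=\tilde\beta_j-\tilde B_Kb_j$. Let $\Psi$ be the Schur complement of $\Omega_{KK}$ in $\Omega_{1:q}$. Then

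$$
\tilde z_{ij}=\alpha_j^Tx_i+b_j^T\tilde z_{iK}+e_{ij},\qquad e_i\sim N(0,\Psi),\qquad d_j^2=b_j^T\Omega_{KK}b_j+\Psi_{jj},
$$

with $e_i$ independent of $\tilde z_{iK}$ given the parameters.

Under the inverse-Wishart law, $\Omega_{KK}$ is independent of $(b,\Psi)$ (Muirhead, 1982, Theorem 3.2.10, applied to $\Omega^{-1}$). Condition on $(\alpha,b,\Psi)$, the covariates and all $\tilde z_{ij}$. This fixes the data, and hence $\tilde T_n$ and $F_n$. The conditional density of $\eta$ is

$$
\varrho(\eta)\propto\pi_K(\eta)\prod_{i=1}^nN(\tilde z_{iK};\tilde B_K^Tx_i,\Omega_{KK})\prod_{j=k+1}^qd_j^{-p}\,\pi_0\Big(\frac{\alpha_j+\tilde B_Kb_j}{d_j}\Big).
$$

The prior density $\pi_K$ of $\eta$ is positive and $C^1$, and does not depend on $n$ or $q$.

Let $L$ be the Cholesky factor of $\Omega_{KK}$, and consider the smooth vector field $v(\eta)=(CL^T,LAL^T)$. The vectors $L^{-1}(\tilde z_{iK}-\tilde B_K^Tx_i)$ and $L^Tb_j$ are the first $k$ coordinates of $\xi_i$ and of $d_jw_j$. So along $v$, for every $j\le q$, the derivative of $\tilde\beta_j$ is $d_jCw_j$ and that of $d_j^2$ is $d_j^2w_j^TAw_j$. Consequently:

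- the derivative of $\vartheta$ is $\langle\psi,s\rangle$;
- the logarithmic derivative of the $i$th Gaussian factor is $s(x_i,\xi_i)$;
- the logarithmic derivative of the $j$th prior factor is $Ds(w_j,\beta_j)$.

Let $\chi(\eta)\in[0,1]$ be smooth with compact support. The divergence of the Lipschitz field $\chi F_n(U_n)\varrho\,v$ integrates to zero. The chain rule applies almost everywhere because $\nabla_\eta\vartheta\ne0$. Dividing by $\sqrt n$ and taking expectations gives

$$
E\{\chi\Delta_n(s)\}=n^{-1/2}E\Big[F_n(U_n)\Big\{\chi\sum_{j=m+1}^kDs(w_j,\beta_j)-\operatorname{div}(\chi v)-\chi\,v^T\nabla\log\pi_K\Big\}\Big].
$$

The expression in braces is bounded uniformly in $n$, so the right side tends to zero. Letting $\chi$ increase to one and using (S.10) yields $E\Delta_n(s)\to0$.

**Step 2: a random direction.** Let $s=1_Js_0$, with $J\in\mathcal A$ and $s_0$ as in Step 1. By fact (b), there are statistics $\hat e_n\in[0,1]$ converging to $1_J$ in $L^2$. Step 1, applied with $\hat e_nF_n$ in place of $F_n$, gives $E\{\hat e_n\Delta_n(s_0)\}\to0$. By (S.10), $E\Delta_n(s)\to0$.

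Finite sums of such directions are dense among $\mathcal A$-measurable $s$ in the norm $(E\|s\|^2)^{1/2}$. By (S.10), the Cauchy–Schwarz inequality and $E\|\psi\|^2<\infty$, the linear functionals $s\mapsto E\Delta_n(s)$ are uniformly bounded in this norm. The result follows. ∎

**Lemma S4.** *With $\sigma=\sigma_{12}$, the information (2) satisfies $(1-\sigma^2)^2R\le4\pi^{-2}(1+|\sigma|)(1-\sigma^2)^{1/2}$.*

*Proof.* Fix $x$. Let $\mu=(x^T\beta_1,x^T\beta_2)^T$, let $P$ be the inverse of the $2\times2$ correlation matrix, and put $\gamma=1-|\sigma|$ and $v=\gamma^{1/2}P\mu$. Since $P\preceq I/\gamma$, the cell with signs $r\in\{\pm1\}^2$ has probability

$$
\phi_2(\mu;\sigma)\int_{r_1u_1>0,\,r_2u_2>0}e^{-u^TPu/2+u^TP\mu}\,du\ \ge\ \gamma\,\phi_2(\mu;\sigma)\prod_{l=1}^2\frac{\Phi(r_lv_l)}{\phi(v_l)} .
$$

Also $|v|^2\le\mu^TP\mu$, so $\phi_2(\mu;\sigma)\le(1-\sigma^2)^{-1/2}\phi(v_1)\phi(v_2)$. The integrand in (2) is therefore at most

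$$
\frac1{\gamma(1-\sigma^2)^{1/2}}\prod_{l=1}^2\frac{\phi(v_l)^2}{\Phi(v_l)\Phi(-v_l)} .
$$

By the Cauchy–Schwarz inequality,
$$\Phi(u)\Phi(-u)\ge\Big[\int_0^\infty\{\phi(t-u)\phi(t+u)\}^{1/2}dt\Big]^2=\tfrac14e^{-u^2}.$$
Each factor in the product is thus at most $2/\pi$. Multiplying by $(1-\sigma^2)^2$ and averaging over $x$ completes the proof. ∎
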